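# Optimal Tournament Design in the BTL Model under General Comparison Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items follow the Bradley-Terry-Luce (BTL) model and may be compared only along the edges of a given graph. We determine how many comparisons are needed to rank them to accuracy $\varepsilon$, and how to schedule those comparisons. On every connected graph, the optimal budget at confidence $1-\delta$ is of order $(\tau_{\rm cov}+\tau_{\rm hit}\log(1/\delta))/\varepsilon^2$. Up to constants, $\tau_{\rm cov}$ and $\tau_{\rm hit}$ are the smallest cover time and hitting time of a weighted random walk on the graph. A schedule fixed in advance attains this budget, even for $\ell_\infty$ estimation, and no adaptive tournament improves on it, even for ranking alone. On bipartite graphs with $\tau_{\rm hit}=o(\tau_{\rm cov})$, adaptive and non-adaptive tournaments share the sharp threshold $16\cosh^2(\kappa_E/2)\,\tau_{\rm cov}/\varepsilon^2$, where $\kappa_E$ bounds the score gap across an edge. Finally, every graph has a spanning tree whose budget is within a logarithmic factor of the optimum, and this factor cannot be improved.

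## 1 Introduction

Global rankings of teams, products or algorithms are often built from pairwise comparisons. Comparisons are costly, and geography or league rules may forbid many pairings. The organizer must therefore decide which of the permitted pairs to compare, and how often.

In the BTL model (Bradley and Terry, 1952; Luce, 1959), item $i\in[n]$ has an unknown score $\theta_i$. Each comparison is a fresh draw with
$$\mathbb P(i\text{ beats }j)=\psi(\theta_i-\theta_j),\qquad \psi(t)=1/(1+e^{-t}).$$

**Tournaments on general comparison graphs**

The permitted pairs form a connected graph $\mathcal G=([n],E)$ with $n\ge2$. Following Li, Shrotriya and Rinaldo (2022), we bound score gaps only along edges:
$$\Theta=\{\theta\in\mathbb R^n:\ |\theta_i-\theta_j|\le\kappa_E\text{ for all }(i,j)\in E\}.$$
An *offline* tournament fixes in advance the number of comparisons on each edge. An *online* tournament chooses each edge after seeing all earlier outcomes, and may randomize.

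Write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. An estimate $\hat\theta$ is *$\varepsilon$-accurate* if $\operatorname{osc}(\hat\theta-\theta)\le\varepsilon$. Equivalently, its $\ell_\infty$ error is at most $\varepsilon/2$ after a common shift. An ordering of the items is an *$\varepsilon$-ranking* if $\theta_j\le\theta_i+\varepsilon$ whenever $i$ is placed before $j$. We require success with probability at least $1-\delta$ for every $\theta\in\Theta$, and define:

- $N_{\rm off}(\varepsilon,\delta)$, the smallest budget with which an offline tournament yields an $\varepsilon$-accurate estimate;
- $N_{\rm on}(\varepsilon,\delta)$, the smallest budget with which an online tournament yields an $\varepsilon$-ranking.

A budget is a deterministic bound on the number of comparisons. Sorting an $\varepsilon$-accurate estimate gives an $\varepsilon$-ranking. Hence $N_{\rm on}\le N_{\rm off}$, and the budgets for offline ranking and online estimation lie between the two.

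**Core questions of interest**

Li et al. (2022) proposed using $\ell_\infty$ bounds to design offline tournaments. On a barbell graph, they cut the budget from $n^5\log n$ to $n^2$ by oversampling the bridge and adding up local estimates. They contrasted this approach with active ranking, which many leagues cannot implement. Their example raises three questions.

> **Core questions:** *What is the best tournament on an arbitrary comparison graph? How much is lost by fixing the schedule in advance? How much more is lost by simply adding local estimates along a tree?*

**Relevant and related literature**

For a given schedule, Shah et al. (2016) studied the $\ell_2$ risk, and Hendrickx et al. (2019, 2020) and Chen (2023) identified the role of effective resistance. Han, Luo and Xu (2026) and Yang and Ma (2026) recently proved entrywise bounds for the maximum likelihood estimator (MLE) under spectral gap conditions. Osting et al. (2014) choose schedules by maximizing the spectral gap.

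On the complete graph, online $\varepsilon$-ranking takes order $n\log(n/\delta)/\varepsilon^2$ comparisons; see Falahatgar et al. (2017), Ren et al. (2018) and Saha and Gopalan (2019). Di Castro, Gentile and Mannor (2011) studied selection of the best item on a general graph, and asked whether it is always advantageous to pass to a spanning tree.

The closest work in method concerns best-arm identification in linear bandits. Katz-Samuels et al. (2020) introduced a Gaussian width design criterion, and Maiti, Xu and Jamieson (2026) showed that such a width is necessary for non-adaptive designs. Our $\tau_{\rm cov}$ is a criterion of this kind. For best-arm identification, adaptivity can beat the width. We show that for ranking it cannot.

**Contributions**

- **Upper bounds:** On every graph we construct an offline tournament that uses $O(n)$ distinct pairs and has an explicit leading constant (Theorem 1).
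- **Lower bounds:** We prove a matching bound against all online tournaments, even those that only output an ordering (Theorem 2). This gives the optimal budget on every graph, and a sharp threshold on a large class (Corollary 3).
- **Implications for tournament design:** The optimal allocation solves a convex program. Restricting play to a spanning tree costs at most a factor logarithmic in the diameter, and this is tight (Theorem 5).

**Organization of the paper**

Sections 2 and 3 give the upper and lower bounds. Section 4 treats the structure of good designs, and Section 5 gives examples. All proofs are in the Appendix.

**Notation**

For an arbitrarily oriented edge $e=(i,j)$, let $b_e=\mathbf e_i-\mathbf e_j$. For weights $w\in[0,\infty)^E$, let $|w|=\sum_ew_e$ and $\mathcal L_w=\sum_ew_eb_eb_e^\top$. Graph distance is $d$, the diameter is $D$, and $B(v,r)=\{u:d(u,v)<r\}$. Constants in $\lesssim$ and $\asymp$ never depend on $\mathcal G$, $\varepsilon$ or $\delta$.

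## 2 Upper bounds

For weights $w$ with connected support, let $\eta_w\sim N(0,\mathcal L_w^\dagger)$ be the Gaussian free field. The effective resistance is $R_w(i,j)=\operatorname{Var}(\eta_w(i)-\eta_w(j))$. Put
$$M(w)=\mathbb E\max_i\eta_w(i),\qquad R(w)=\max_{i,j}R_w(i,j),$$
$$\tau_{\rm cov}=\inf_w|w|\,M(w)^2,\qquad \tau_{\rm hit}=\inf_w|w|\,R(w),\qquad \nu=\cosh^2(\kappa_E/2).$$

**Theorem 1.** *For every $\kappa_E>0$ and $\gamma\in(0,1)$ there are $C,\varepsilon_0>0$ such that, for every connected $\mathcal G$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/2$,*
$$N_{\rm off}(\varepsilon,\delta)\le\frac{(1+\gamma)\,16\nu\,\tau_{\rm cov}+C\,\tau_{\rm hit}\log(1/\delta)}{\varepsilon^2}.$$
*The bound is attained by a schedule with at most $Cn$ distinct pairs.*

In outline, we sparsify near-optimal weights to $O(n)$ edges. Each remaining edge can then afford enough comparisons to estimate its score gap with negligible bias. The edge estimates are combined by weighted least squares, as in Hendrickx et al. (2020).

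**Interpretation of key terms**

- The random walk with conductances $w$ has commute time $2|w|R_w(i,j)$ between $i$ and $j$. Thus $\tau_{\rm hit}$ is, within a factor of two, the smallest achievable maximal hitting time.
- The cover time of that walk is $\asymp|w|M(w)^2$ (Ding, Lee and Peres, 2012). Thus $\tau_{\rm cov}$ is the order of the smallest achievable cover time.
- The quantity $1/(4\nu)=\psi'(\kappa_E)$ is the least Fisher information that one comparison can carry. The global range of $\theta$ plays no role.

### 2.1 Comparison to other work

The results of Han et al. (2026) and Yang and Ma (2026) require $\lambda_2(\mathcal L_w)\gtrsim\log n$. On the two-dimensional torus, every allocation has $\lambda_2(\mathcal L_w)\lesssim|w|/n^2$, so those results apply only to budgets above $n^2$. The optimal budget there is of order $n\log^2n/\varepsilon^2$.

A resistance bound followed by a union bound leads to $\tau_{\rm hit}\log n/\varepsilon^2$. This can exceed the optimum by a factor $\log n$, as it does on the path.

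### 2.2 Special cases of graph topologies

Table 1 lists orders of magnitude for fixed $\kappa_E$. The second column is the budget that Li et al. (2022) use to make the $\ell_\infty$ error small. For fixed $\delta$, the optimal budget is of order $\tau_{\rm cov}/\varepsilon^2$.

| Graph | Li et al. (2022) | $\tau_{\rm hit}$ | $\tau_{\rm cov}$ |
|---|---|---|---|
| Complete, complete bipartite | $n^2$ | $n$ | $n\log n$ |
| Star | $n\log n$ | $n$ | $n\log n$ |
| Barbell | $n^2$ (divide and conquer) | $n$ | $n\log n$ |
| Path | $n^2\log n$ | $n^2$ | $n^2$ |
| $\sqrt n\times\sqrt n$ torus | not treated | $n\log n$ | $n\log^2n$ |

**Table 1:** Budgets on common topologies.

## 3 Lower bounds

Let $\nu_{\mathcal G}=\nu$ if $\mathcal G$ is bipartite, and $\nu_{\mathcal G}=1$ otherwise.

**Theorem 2.** *Let $\mathcal G$ be any connected graph.*

*(a) If $\varepsilon\le\kappa_E/2$ and $\delta\le1/4$, then $N_{\rm on}(\varepsilon,\delta)\ge\tau_{\rm hit}\log(1/\delta)/(5\varepsilon^2)$.*

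*(b) For $\gamma\in(0,1)$ there are $C,\varepsilon_0>0$, depending only on $\kappa_E$ and $\gamma$, such that for $\varepsilon\le\varepsilon_0$ and $\delta\le1-\gamma$,*
$$N_{\rm on}(\varepsilon,\delta)\ge\frac{(1-\gamma)\,16\nu_{\mathcal G}\,\tau_{\rm cov}-C\,\tau_{\rm hit}}{\varepsilon^2}.$$

To prove (b), we draw $\theta$ from the free field of a small multiple of a near-optimal design. Whatever the tournament does, the posterior is at least as spread out as the free field of *some* design of about the same total weight. The definition of $\tau_{\rm cov}$ controls all such designs at once. We then find two sets of items with nearly equal posterior means, one ranked entirely above the other, each of which carries almost the full fluctuation. Between them there is an inversion.

**Corollary 3.** *Fix $\kappa_E>0$.*

*(i) For every connected graph, every $\varepsilon\le\varepsilon_0(\kappa_E)$ and every $\delta\le1/4$,*
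$$N_{\rm on}(\varepsilon,\delta)\asymp N_{\rm off}(\varepsilon,\delta)\asymp\frac{\tau_{\rm cov}+\tau_{\rm hit}\log(1/\delta)}{\varepsilon^2}.$$

*(ii) Along any sequence with $\tau_{\rm hit}=o(\tau_{\rm cov})$, $\varepsilon\to0$ and $\delta\in(0,1)$ fixed,*
$$(16\nu_{\mathcal G}-o(1))\frac{\tau_{\rm cov}}{\varepsilon^2}\le N_{\rm on}\le N_{\rm off}\le(16\nu+o(1))\frac{\tau_{\rm cov}}{\varepsilon^2}.$$

For bipartite graphs, (ii) is a sharp threshold. Above it, a fixed schedule succeeds with probability tending to one. Below it, every adaptive tournament fails with probability tending to one for some $\theta\in\Theta$. For other graphs, the two sides of (ii) differ by the factor $\nu$, which tends to one as $\kappa_E\to0$.

## 4 Implications for tournament design

Corollary 3 reduces tournament design at fixed confidence to minimizing $M(w)$ subject to $|w|=1$.

**Proposition 4.** *The map $w\mapsto M(w)$ is convex. In particular, uniform weights attain $\tau_{\rm cov}$ on every edge-transitive graph.*

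Katz-Samuels et al. (2020) proved convexity of their width criterion for combinatorial bandits and conjectured it in general. We include a short proof of the statement we need.

On a tree, least squares simply adds edge estimates along paths. This is the divide-and-conquer strategy of Li et al. (2022), with single edges as the blocks. Let $\tau_{\rm tree}$ be the minimum of $\tau_{\rm cov}(\mathcal T)$ over the spanning trees $\mathcal T$ of $\mathcal G$.

**Theorem 5.** *There are universal constants $C,c>0$ with the following properties.*

*(a) Every connected graph satisfies $\tau_{\rm tree}\le C\log(2D)\,\tau_{\rm cov}$.*

*(b) On the $\sqrt n\times\sqrt n$ torus, $\tau_{\rm tree}\ge cn\log^3n$, while $\tau_{\rm cov}\le Cn\log^2n$.*

At fixed confidence, an offline schedule with only $n-1$ distinct pairings is therefore within a factor $O(\log 2D)$ of the best adaptive tournament.

## 5 Examples

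In the first three examples, $n\to\infty$, $\varepsilon\to0$ and $\delta$ is fixed.

**Example 1 (Complete graph).** Here $\tau_{\rm cov}\sim n\log n$. Every online $\varepsilon$-ranking procedure needs $(16-o(1))\,n\log n/\varepsilon^2$ comparisons. Offline schedules approach this constant as $\kappa_E\to0$.

**Example 2 (Star).** When every item is compared with one reference item, $\tau_{\rm cov}\sim2n\log n$. The sharp threshold is $32\nu\,n\log n/\varepsilon^2$.

**Example 3 (Torus).** For even side length, the sharp threshold is $(16\nu/\pi)\,n\log^2n/\varepsilon^2$.

**Example 4 (Bottlenecks).** Every graph of bounded diameter has $\tau_{\rm cov}\asymp n\log n$. A well-scheduled barbell thus costs the same order as the complete graph, although its algebraic connectivity is of order $1/n$.

## 6 Discussion

We have found the order of the optimal ranking budget on every comparison graph, shown that an offline schedule attains it, and determined the worst-case price of playing on a tree.

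The leading constant remains open when $\tau_{\rm hit}\asymp\tau_{\rm cov}$. On non-bipartite graphs we determine it only within the factor $\nu$. There an online organizer can favor evenly matched pairs, so a real gap is plausible. We also do not know whether the MLE, given its own best schedule, always attains the optimal budget. Finally, our bounds are worst-case over $\Theta$, and adaptivity can still help when scores are well separated.

## A Appendix

### A.1 Background and required results

We use Gaussian concentration, Sudakov minoration and Bernstein's inequality without comment. If $\mathcal L_w\succeq a\mathcal L_{w'}$, then $M(w)\le M(w')/\sqrt a$ and $R(w)\le R(w')/a$. We also use the following published results.

**(F1) Networks** (Lyons and Peres, 2016). The unit current $I_{ij}(e)=w_eb_e^\top\mathcal L_w^\dagger(\mathbf e_i-\mathbf e_j)$ satisfies $|I_{ij}(e)|\le1$ and $\sum_{e:w_e>0}I_{ij}(e)^2/w_e=R_w(i,j)$. Some $f\in[0,1]^n$ has $f_i=1$, $f_j=0$ and $f^\top\mathcal L_wf=1/R_w(i,j)$. If $c_s$ is the total weight of the edges joining vertices at distances $s$ and $s+1$ from $v$, the Nash-Williams inequality gives
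$$R_w(v,u)\ge\sum_{0\le s<d(v,u)}1/c_s.$$

**(F2) Sparsification** (Batson et al., 2012). For every $w$ and $\gamma\in(0,1)$, some $w'$ supported on $O(n/\gamma^2)$ edges satisfies $\mathcal L_w\preceq\mathcal L_{w'}\preceq(1+\gamma)\mathcal L_w$. Taking traces gives $|w'|\le(1+\gamma)|w|$.

**(F3) Quantile coupling** (Komlós et al., 1975; Mason and Zhou, 2012). Uniformly over $p=1-q$ in a compact subset of $(0,1)$, one can couple $X\sim\operatorname{Bin}(L,p)$ and $Z\sim N(0,1)$ so that $|X-Lp-\sqrt{Lpq}\,Z|\le C(1+Z^2)$.

**(F4) Variance bound** (Brascamp and Lieb, 1976). Let $X$ have density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq A\succ0$. Then $\operatorname{Var}f(X)\le\mathbb E\,\nabla f^\top A^{-1}\nabla f$ for Lipschitz $f$.

**(F5) Majorizing measures** (Talagrand, 2014). Write $R_w(v,S)=\min_{u\in S}R_w(v,u)$. Consider finite sequences $S_0,\dots,S_J$ of subsets of $[n]$ with $|S_0|=1$, $S_J=[n]$ and $\log|S_j|\le C_04^j$. Every such sequence satisfies
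$$M(w)\le C(C_0)\max_v\sum_j2^j\sqrt{R_w(v,S_j)}.$$
Conversely, some nested sequence with $C_0=2$ makes the maximum on the right at most $CM(w)$.

For $U\subseteq[n]$, let $\operatorname{vol}(U)$ be the sum of the $w$-weighted degrees in $U$. Thus $\operatorname{vol}([n])=2|w|$.

**Lemma 6.** *We have $\tau_{\rm hit}/(2\pi)\le\tau_{\rm cov}\le2\tau_{\rm hit}\log n$. If $r\ge1$ is an integer and $P\ge2$ vertices are at pairwise distance at least $2r-1$, then $\tau_{\rm hit}\ge r^2P/4$ and $\tau_{\rm cov}\gtrsim r^2P\log P$. In particular, $\tau_{\rm hit}\gtrsim n$ and $\tau_{\rm cov}\gtrsim n\log n$.*

*Proof.* The first claim follows from $\sqrt{R(w)/(2\pi)}\le M(w)\le\sqrt{2R(w)\log n}$.

The balls $B(x,r)$ around the $P$ vertices are disjoint, so more than half have volume at most $4|w|/P$. By Nash-Williams and Cauchy-Schwarz, the center of such a ball has resistance at least $r^2P/(4|w|)$ to every other center. This bounds $R(w)$ from below, and Sudakov minoration bounds $M(w)$. ∎

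The next lemma is the mirror image of an inequality of Hargé (2004), and we claim no novelty for it. The proof uses stochastic localization (Eldan, 2013).

**Lemma 7.** *Let $X$ have density proportional to $e^{-V}$ on $\mathbb R^k$, where $V$ is $C^2$, strongly convex, and $\nabla^2V\preceq A$. Let $Z\sim N(0,A^{-1})$. Then $\mathbb Ef(X-\mathbb EX)\ge\mathbb Ef(Z)$ for every convex Lipschitz $f$.*

*Proof.* By a linear change of variables, take $A=I$. Let $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. Let $m_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$ given $(Y_s)_{s\le t}$. Then $dm_t=\Sigma_t\,dW_t$ for a Brownian motion $W$, and $m_t\to X$ in $L^2$.

The conditional density has potential $V_t(x)=V(x)+t|x|^2/2-\langle Y_t,x\rangle$, whose Hessian is at most $(1+t)I$. Under this density, integration by parts gives
$$\mathbb E[\nabla V_t\,(X-m_t)^\top]=I,\qquad\mathbb E[\nabla V_t\nabla V_t^\top]=\mathbb E\nabla^2V_t.$$
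Cauchy-Schwarz then yields $\Sigma_t\succeq(1+t)^{-1}I$. By (F4), $\Sigma_t$ is also bounded above.

Put $u(t,x)=\mathbb Ef(x+Z/\sqrt{1+t})$. This function is convex in $x$, has bounded gradient, and satisfies $\partial_tu=-\frac12(1+t)^{-2}\Delta u$. By Itô's formula, $u(t,m_t-m_0)$ has drift
$$\tfrac12\operatorname{tr}\big[\nabla^2u\,(\Sigma_t^2-(1+t)^{-2}I)\big]\ge0.$$
Hence $\mathbb Eu(t,m_t-m_0)\ge u(0,0)=\mathbb Ef(Z)$. Let $t\to\infty$. ∎

### A.2 Proof in Section 2

**Proof of Theorem 1.** Let $\sigma^2=4\nu=1/\psi'(\kappa_E)$. In Steps 1 and 2, constants depend only on $\kappa_E$.

**Step 1: one edge.** Suppose that an edge with gap $t=b_e^\top\theta$ is played $L$ times. The number of wins is $X\sim\operatorname{Bin}(L,p)$, where $p=\psi(t)$ and $q=1-p$. Let $H_k$ be the $k$th harmonic number, with $H_0=0$. Define $\hat t$ as $H_X-H_{L-X}$ clipped to $[-\kappa_E-1,\kappa_E+1]$. This use of harmonic numbers is a familiar device in entropy estimation.

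From $H_k=\int_0^1(1-x^k)/(1-x)\,dx$ we get $\mathbb EH_X=\sum_{k=1}^L(1-q^k)/k$. Therefore
$$\mathbb E(H_X-H_{L-X})=\sum_{k=1}^L\frac{p^k-q^k}{k}=t+O(e^{-cL}).$$

Take $c_0$ small and $L$ large. On the event $|X/L-p|\le c_0$ there is no clipping, and $\hat t=\log\frac X{L-X}+O(1/L)$. The complementary event has probability at most $2e^{-2c_0^2L}$, and $|H_X-H_{L-X}|\le1+\log L$ always. So $|\mathbb E\hat t-t|\le Ce^{-cL}$.

Taylor expansion on this event, and boundedness off it, give
$$\Big|\hat t-t-\frac{X/L-p}{pq}\Big|\le C\big((X/L-p)^2+1/L\big).$$
Under the coupling (F3), we have $(X/L-p)^2\le C(1+Z^2)/L$, because $|X/L-p|\le1$. Thus
$$\hat t=t+\frac Z{\sqrt{Lpq}}+\Delta,\qquad|\Delta|\le\frac{C(1+Z^2)}L,\qquad|\mathbb E\Delta|\le Ce^{-cL}.\tag{1}$$

**Step 2: least squares.** Let $w$ be an integer schedule with connected support. Assume that every used edge is played at least $L_0=\lceil A\Lambda/\varepsilon\rceil$ times, where $\Lambda=\log(n/\delta)$, $\varepsilon\le1$ and $A$ is large. Set
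$$\hat\theta=\mathcal L_w^\dagger\sum_ew_e\hat t_eb_e.$$
The error in estimating $\theta_i-\theta_j$ is $\sum_eI_{ij}(e)(\hat t_e-t_e)$. Apply (1) independently on each edge. The error splits into three parts.

- The Gaussian part of $\hat\theta$ has covariance at most $\sigma^2\mathcal L_w^\dagger$. With probability at least $1-\delta/2$, its oscillation is at most $2\sigma M(w)+\sigma\sqrt{2R(w)\log(2/\delta)}$.
- The variables $\Delta_e-\mathbb E\Delta_e$ are independent, with subexponential norm at most $C/w_e$. By (F1), $\sum_eI_{ij}(e)^2/w_e^2\le R(w)/L_0$ and $|I_{ij}(e)|/w_e\le1/L_0$. Bernstein's inequality and a union bound over pairs bound this part by $C(\sqrt{R(w)\Lambda/L_0}+\Lambda/L_0)$, with probability at least $1-\delta/2$.
- The bias is at most $Cn^2e^{-cL_0}\le C\varepsilon/A$.

Hence, with probability at least $1-\delta$,
$$\operatorname{osc}(\hat\theta-\theta)\le2\sigma M(w)+C\sqrt{R(w)\log(1/\delta)}+C\varepsilon/A.\tag{2}$$

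**Step 3: the schedule.** We may assume $\gamma\le1/2$. Rescaling near-optimal weights and applying (F2) gives $w'$ and $w''$, each supported on $O(n/\gamma^2)$ edges, with
$$2\sigma M(w')\le(1-\gamma)\varepsilon,\qquad|w'|\le(1+O(\gamma))\,4\sigma^2\tau_{\rm cov}/\varepsilon^2,$$
$$C\sqrt{R(w'')\log(1/\delta)}\le\gamma\varepsilon/2,\qquad|w''|\le C'\tau_{\rm hit}\log(1/\delta)/\varepsilon^2.$$
Here $C$ is the constant in (2), and $C'$ depends on $\kappa_E$ and $\gamma$.

Take $A\ge2C/\gamma$. On the union of the two supports, put $w_e=\max\{\lceil w'_e+w''_e\rceil,L_0\}$. The right side of (2) is then at most $\varepsilon$. By Lemma 6, the number of comparisons beyond $|w'|+|w''|$ is
$$O\big(n\log(n/\delta)/\varepsilon\big)=O(\varepsilon)\cdot\frac{\tau_{\rm cov}+\tau_{\rm hit}\log(1/\delta)}{\varepsilon^2}.$$
This is absorbed when $\varepsilon\le\varepsilon_0$. Since $4\sigma^2=16\nu$, rescaling $\gamma$ finishes the proof. ∎

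### A.3 Proofs in Section 3

Fix an online tournament with budget $N$. Let $N_e$ be the random number of comparisons that it makes on edge $e$.

**Proof of Theorem 2(a).** Let $\bar w_e=\mathbb E_0N_e$ be the expected counts at $\theta=0$. By (F1) and the definition of $\tau_{\rm hit}$, there are $i,j$ and $f\in[0,1]^n$ with
$$f_i=1,\qquad f_j=0,\qquad f^\top\mathcal L_{\bar w}f\le N/\tau_{\rm hit}.$$
If $\bar w$ has disconnected support, take $f$ to be the indicator of a component.

After possibly swapping $i,j$ and replacing $f$ by $1-f$, item $j$ is placed before $i$ with probability at least $1/2$ under $\theta=0$. Under $\theta=2\varepsilon f\in\Theta$ this event is a failure, so it has probability at most $\delta$. The data processing inequality and the chain rule give
$$\tfrac12\log\frac1{4\delta(1-\delta)}\le\operatorname{KL}(\mathbb P_0\|\mathbb P_\theta)=\sum_e\bar w_e\log\cosh\frac{b_e^\top\theta}2\le\frac{\varepsilon^2N}{2\tau_{\rm hit}}.$$
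For $\delta\le1/4$, the logarithm on the left is at least $\frac15\log(1/\delta)$. ∎

**Proof of Theorem 2(b).** Take $\gamma<1/2$. It suffices to prove the bound with $1-O(\gamma)$ in place of $1-\gamma$.

**Step 1: base point and constants.** If $\mathcal G$ is not bipartite, set $\theta^0=0$, $a=\kappa_E$ and $\beta=1/4$.

If $\mathcal G$ is bipartite, let $\theta^0$ equal $\kappa_E-a$ on one side and $0$ on the other, and set $\beta=\psi'(\kappa_E-2a)$. Here $a\in(0,\kappa_E/2)$ is small enough that $1/\beta\ge(1-\gamma)4\nu$.

In both cases, $\operatorname{osc}(\xi)\le a$ implies that $\theta^0+\xi\in\Theta$ and that $\psi'(b_e^\top(\theta^0+\xi))\le\beta$ for every edge. Define
$$p=\gamma/6,\qquad h=\frac{2\varepsilon\sqrt{2/\gamma}}p,\qquad J=2\Big(\Big\lfloor\frac{6h}{\gamma\varepsilon}\Big\rfloor+1\Big),\qquad r=\frac{\gamma\varepsilon}{2\sqrt J+5+p^{-1/2}}.$$
The quantities $h/\varepsilon$, $J$ and $r/\varepsilon$ depend only on $\gamma$, and $r\le h$. Choose $\varepsilon_0$ so that $h\le pa/4$.

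**Step 2: the prior.** Adding suitable multiples of near-optimal weights for $\tau_{\rm cov}$ and $\tau_{\rm hit}$ gives $w^0$ with
$$M(w^0)\le\varepsilon\sqrt{2/\gamma},\qquad R(w^0)\le r^2,\qquad|w^0|\le\gamma\tau_{\rm cov}/\varepsilon^2+2\tau_{\rm hit}/r^2.\tag{3}$$
Draw $\theta=\theta^0+\xi$, where $\xi\in\mathbf 1^\perp$ has the law of $\eta_{w^0}$. Then $\mathbb E\operatorname{osc}(\xi)\le ph$.

Let $\mu$ be the posterior of $\xi$ given the transcript, including the tournament's internal randomness. The sampling rule contributes factors that do not depend on $\xi$. So $\mu$ has density proportional to $e^{-V}$ on $\mathbf 1^\perp$, where
$$V(\xi)=\tfrac12\xi^\top\mathcal L_{w^0}\xi+\sum_e\big[N_e\log(1+e^{t_e})-X_et_e\big],\qquad t_e=b_e^\top(\theta^0+\xi),$$
and $X_e$ counts the wins on $e$.

By Markov's inequality, $\mathbb E_\mu\operatorname{osc}(\xi)\le h$ with probability at least $1-p$. Fix a transcript with this property. The output ordering is now fixed, and
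$$\mu(\operatorname{osc}>a/4)\le4h/a\le p.\tag{4}$$

**Step 3: bounding the curvature.** For each edge, leave $\log(1+e^t)$ unchanged on $|t-b_e^\top\theta^0|\le a$. Outside this interval, replace it by its second-order Taylor polynomial at the nearer endpoint. The resulting potential $\tilde V$ is $C^2$, and
$$\mathcal L_{w^0}\preceq\nabla^2\tilde V\preceq\mathcal L_{w^1},\qquad w^1_e=w^0_e+\beta N_e.$$
Let $\tilde\mu$ have density proportional to $e^{-\tilde V}$. Conditionally on $\{\operatorname{osc}\le a\}$, the laws $\mu$ and $\tilde\mu$ agree. We show that they are close.

For $s\ge a$, let $\tilde\mu_s$ be $\tilde\mu$ conditioned on the convex set $\{\operatorname{osc}\le s\}$. Almost everywhere, the gradient of $\operatorname{osc}$ has the form $\mathbf e_i-\mathbf e_j$. So (F4) bounds its variance by $r^2$ under $\tilde\mu$ and under every $\tilde\mu_s$.

The mean $g(s)=\mathbb E_{\tilde\mu_s}\operatorname{osc}$ is continuous in $s$, and $g(a)\le h<a/2$. Suppose that $g(s)=a/2$ for some $s$. Chebyshev's inequality gives $\tilde\mu_s(a/4<\operatorname{osc}<3a/4)\ge1-p^2$. Conditioning further on $\{\operatorname{osc}\le a\}$, we obtain
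$$1-p^2\le\mu(\operatorname{osc}>a/4\mid\operatorname{osc}\le a)\le\mu(\operatorname{osc}>a/4),$$
which contradicts (4).

Thus $\mathbb E_{\tilde\mu}\operatorname{osc}\le a/2$, and Chebyshev's inequality gives $\tilde\mu(\operatorname{osc}>a)\le p$. Together with (4), this shows
$$\|\mu-\tilde\mu\|_{\rm TV}\le2p.\tag{5}$$
In particular, $\tilde\mu(\operatorname{osc}\le4h)\ge3/4-2p>1/2$. The variance bound then gives $\mathbb E_{\tilde\mu}\operatorname{osc}\le4h+2r\le6h$. By Jensen's inequality, $\bar\xi=\mathbb E_{\tilde\mu}\xi$ satisfies $\operatorname{osc}(\bar\xi)\le6h$.

**Step 4: two sets of nearly tied items.** Assume from now on that
$$|w^0|+\beta N<\frac{4\tau_{\rm cov}}{(1+2\gamma)^2\varepsilon^2}.\tag{6}$$
Since $|w^1|\le|w^0|+\beta N$, the definition of $\tau_{\rm cov}$ gives
$$2M(w^1)>(1+2\gamma)\varepsilon.\tag{7}$$

For nonempty $U\subseteq[n]$, put $F(U)=\mathbb E\max_{i\in U}\eta_{w^1}(i)$. The variable $\max_{i\in U}(\eta_{w^1}(i)-\eta_{w^1}(1))$ has mean $F(U)$, and variance at most $r^2$ by (F4). Hence
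$$F(U_1\cup\dots\cup U_k)\le\max_lF(U_l)+r\sqrt k.\tag{8}$$

The entries of $\theta^0+\bar\xi$ lie in at most two intervals of length $6h$. So the items split into at most $J$ classes, on each of which $\theta^0+\bar\xi$ varies by at most $\gamma\varepsilon$. By (8) and (7), some class $U$ has
$$F(U)\ge M(w^1)-r\sqrt J>3r.$$

List $U$ in the output order. Let $U_-$ be the shortest initial segment with $F(U_-)\ge F(U)-3r$. Since $F$ vanishes on singletons, $U_-$ has at least two elements. Removing its last element and applying (8) gives
$$F(U_-)<F(U)-3r+\sqrt2\,r.$$
So $U_+=U\setminus U_-$ is nonempty, and $F(U_-)+\sqrt2\,r<F(U)$. Applying (8) to $U_-\cup U_+$ now forces $F(U_+)\ge F(U)-\sqrt2\,r$. Therefore
$$F(U_-)+F(U_+)\ge2M(w^1)-r(2\sqrt J+5).\tag{9}$$

**Step 5: an inversion.** The function $f(x)=\max_{j\in U_+}x_j-\min_{i\in U_-}x_i$ is convex, and $\mathbb Ef(\eta_{w^1})$ is the left side of (9). By Lemma 7, the mean of $f(\xi-\bar\xi)$ under $\tilde\mu$ is at least as large. By (F4), its variance is at most $r^2$. Chebyshev's inequality and the choice of $r$ give
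$$f(\xi-\bar\xi)\ge2M(w^1)-\gamma\varepsilon$$
with $\tilde\mu$-probability at least $1-p$. By (5), the same event has $\mu$-probability at least $1-3p$.

On this event, some $i\in U_-$ and $j\in U_+$ satisfy
$$\theta_j-\theta_i\ge2M(w^1)-2\gamma\varepsilon>\varepsilon,$$
by (7). Item $i$ is placed before $j$, so the output is not an $\varepsilon$-ranking.

Averaged over the prior, the failure probability is thus at least $1-4p$. The prior mass outside $\Theta$ is at most $p$. Some $\theta\in\Theta$ therefore has failure probability at least $1-5p>1-\gamma\ge\delta$.

A valid tournament must consequently violate (6). Together with (3), this yields
$$\beta N\ge\Big(\frac4{(1+2\gamma)^2}-\gamma\Big)\frac{\tau_{\rm cov}}{\varepsilon^2}-\frac{2\tau_{\rm hit}}{r^2}.$$
The claim follows because $1/\beta\ge(1-\gamma)4\nu_{\mathcal G}$. ∎

**Proof of Corollary 3.** For (i), use Theorems 1 and 2 with $\gamma=1/2$. Adding a large constant multiple of the inequality in Theorem 2(a) to that in Theorem 2(b) cancels the term $-C\tau_{\rm hit}$. For (ii), take the limit with $\gamma$ fixed and then let $\gamma\to0$. When $\delta>1/2$, apply Theorem 1 at $\delta=1/2$. ∎

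### A.4 Proofs in Section 4

**Proof of Proposition 4.** Work on $\mathbf 1^\perp$, where $A=\mathcal L_w$ is positive definite. There, $x\mapsto\max_ix_i$ is the support function of a compact set $K$. Let $Z$ be a standard Gaussian vector. For measurable $\varphi$ with values in $K$, put $B_\varphi=\mathbb E[Z\varphi(Z)^\top]$.

For every orthogonal $O$, the vector $A^{-1/2}OZ$ has the law of $\eta_w$. Hence
$$M(w)=\sup_{\varphi,O}\mathbb E\langle\varphi(Z),A^{-1/2}OZ\rangle=\sup_{\varphi,O}\operatorname{tr}(OB_\varphi A^{-1/2})=\sup_\varphi\operatorname{tr}\big[(B_\varphi A^{-1}B_\varphi^\top)^{1/2}\big].$$
For invertible $B$, the last trace equals $\operatorname{tr}[(B^{-\top}AB^{-1})^{-1/2}]$. This is convex in $A$, because $x\mapsto x^{-1/2}$ is convex. Singular $B$ follows by taking limits. So $M$ is a supremum of convex functions.

On an edge-transitive graph, averaging $w$ over automorphisms gives uniform weights. It preserves $|w|$ and does not increase $M$. ∎

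**Proof of Theorem 5(a).** Fix $w$ and write $M=M(w)$. By (F5), choose nested sets $\{o\}=S_0\subseteq\dots\subseteq S_J=[n]$ with $\log|S_j|\le2\cdot4^j$ and
$$\sum_j2^j\sqrt{R_w(v,S_j)}\lesssim M\quad\text{for every }v.\tag{10}$$

**Step 1: new weights.** Let $r_k=8^k$ for $0\le k\le K=\lfloor\log_8D\rfloor$. We select centers by a Vitali-type rule. At level $k$, scan the vertices in decreasing order of $\operatorname{vol}B(v,r_k)$. Keep a vertex as a *center* if its ball is disjoint from the balls of the centers already kept. Every $v$ then has a center $\pi_k(v)$ with
$$d(v,\pi_k(v))<2r_k,\qquad\operatorname{vol}B(\pi_k(v),r_k)\ge\operatorname{vol}B(v,r_k).$$
At level $0$ every vertex is a center, and we take $\pi_0(v)=v$.

From each level-$k$ center $x$, draw two shortest paths in $\mathcal G$:

- one to $\pi_{k+1}(x)$, if $k<K$;
- one to a vertex of $B(x,16r_k)$ that enters the sequence $(S_j)$ earliest.

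Each path has at most $16r_k$ edges. Add weight $\operatorname{vol}B(x,r_k)/r_k$ to each of them, and call the accumulated weights $w'$. The balls at one level are disjoint, so
$$|w'|\le64(K+1)|w|.\tag{11}$$
Let $\ell$ be the shortest-path distance with edge lengths $1/w'_e$. Both paths drawn from $x$ have $\ell$-length at most $16r_k^2/\operatorname{vol}B(x,r_k)$.

**Step 2: single paths match the old resistances.** We claim that
$$\ell(v,S_j)\le256\,R_w(v,S_j)\quad\text{for all }v,j.\tag{12}$$
Let $v\notin S_j$, and choose $k$ with $r_k\le d(v,S_j)<8r_k$. Put $x_0=v$ and $x_i=\pi_i(x_{i-1})$. Then $d(v,x_i)<3r_i$, so $B(x_{i-1},r_i)\supseteq B(v,r_i/2)$ for $i\ge1$. It follows that
$$\operatorname{vol}B(x_i,r_i)\ge\operatorname{vol}B(v,r_i/2)\qquad(0\le i\le k).$$

The ball $B(x_k,16r_k)$ meets $S_j$. Since the sets are nested, the second path from $x_k$ ends in $S_j$. Travelling through $x_0,\dots,x_k$ and then along this path gives
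$$\ell(v,S_j)\le16\sum_{i=0}^k\frac{r_i^2}{\operatorname{vol}B(v,r_i/2)}.$$

Now apply Nash-Williams between $v$ and any $u\in S_j$. Group the indices $s$ into the blocks $\{0\}$ and $[r_{i-1}/2,r_i/2)$ for $1\le i\le k$. Block $i$ contains at least $r_i/4$ integers, and its cut weights $c_s$ sum to at most $\operatorname{vol}B(v,r_i/2)$. Cauchy-Schwarz within each block gives
$$R_w(v,u)\ge\frac1{16}\sum_{i=0}^k\frac{r_i^2}{\operatorname{vol}B(v,r_i/2)}.$$
This proves (12). The case $j=0$ also shows that $w'$ has connected support.

**Step 3: the tree.** Start from $\mathcal T_0=\{o\}$. Given $\mathcal T_{j-1}$, take an $\ell$-shortest-path forest rooted at its vertex set. Add the forest paths that start in $S_j$, and call the result $\mathcal T_j$. Then $\mathcal T=\mathcal T_J$ is a spanning tree, and $\mathcal T_j$ is the union of its paths from $S_j$ to $o$.

Give $\mathcal T$ the weights $w'$. Resistance in $\mathcal T$ is then the path length $\ell_{\mathcal T}$.

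Fix $v$ and put $y_j=\ell_{\mathcal T}(v,\mathcal T_j)$. Let $z$ be the first vertex of $\mathcal T_j$ on the path from $v$ to $o$. By construction, $\ell_{\mathcal T}(z,\mathcal T_{j-1})=\ell(z,\mathcal T_{j-1})$. So
$$y_{j-1}=y_j+\ell(z,\mathcal T_{j-1})\le2y_j+\ell(v,S_{j-1}),\qquad y_J=0.$$
Take square roots, multiply by $2^{j-1}$ and sum. Using (12) and (10), we get
$$\Big(1-\frac1{\sqrt2}\Big)\sum_j2^j\sqrt{y_j}\le\sum_j2^j\sqrt{\ell(v,S_j)}\lesssim M.\tag{13}$$
In particular, every path to the root has length at most $CM^2$.

**Step 4: chaining on the tree.** Let $1\le j<J$, and consider each path from $o$ to a point of $S_j$. For every integer $i\ge0$, mark the first vertex of the path, if any, at distance at least $i\,16^{-j}M^2$ from $o$. Let $S'_j$ be the set of marked vertices, and put $S'_0=\{o\}$ and $S'_J=[n]$. Then
$$|S'_j|\le(C16^j+1)|S_j|,\qquad\ell_{\mathcal T}(v,S'_j)\le y_j+16^{-j}M^2.$$
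By (F5) and (13), the free field of the weighted tree has expected maximum $\lesssim M$. Combining this with (11) gives
$$\tau_{\rm cov}(\mathcal T)\lesssim\log(2D)\,|w|M(w)^2.$$
Take the infimum over $w$. ∎

**Proof of Theorem 5(b).** With unit weights, the torus has $R(w)\lesssim\log n$ (Lyons and Peres, 2016). Lemma 6 then gives $\tau_{\rm cov}\lesssim n\log^2n$. For the lower bound we may assume that $n$ is large.

**Step 1: one subtree.** Consider a rooted subtree of the torus with $q$ vertices. Let $s_e$ be the number of vertices below edge $e$. We claim that, for every integer $r\ge1$ with $r^2\le q/100$,
$$\sum_e\min\{s_e/r,\,r\}\ge q/200.\tag{14}$$
The root and the edges with $s_e>r^2$ form a subtree $U$. Let $u$ be its number of edges. If $u\ge q/(200r)$, then (14) holds.

Otherwise, traverse $U$ by a closed walk of length $2u$ and mark every $r$th vertex. Any vertex within tree distance $r$ of $U$ is within distance $2r$ of a mark. The number of such vertices is at most
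$$25r^2(2u/r+1)\le q/2.$$
Each remaining vertex has at least $r$ edges outside $U$ on its path to the root. So $\sum_{e\notin U}s_e\ge qr/2$, and (14) holds again.

Sum (14) over powers of two, using $\sum_k\min\{s2^{-k},2^k\}\le4\sqrt s$. For large $q$ this gives $\sum_e\sqrt{s_e}\gtrsim q\log q$. If the subtree has total weight $W$, Cauchy-Schwarz yields
$$\max_vR_w(v,\text{root})\ge\frac1q\sum_e\frac{s_e}{w_e}\ge\frac{(\sum_e\sqrt{s_e})^2}{qW}\gtrsim\frac{q\log^2q}W.\tag{15}$$

**Step 2: many subtrees.** Take any rooted spanning tree with positive weights $w$. Repeatedly detach the subtree below a deepest vertex that has at least $\sqrt n$ descendants, counting itself. Degrees are at most four, so this produces $\asymp\sqrt n$ disjoint subtrees, each with $\asymp\sqrt n$ vertices.

At least half of these subtrees have weight $\lesssim|w|/\sqrt n$. By (15), each of those contains two vertices at resistance $\gtrsim n\log^2n/|w|$. The corresponding increments of $\eta_w$ are independent, because they use disjoint edges of a tree. Their expected maximum is at most $2M(w)$. Hence $M(w)^2\gtrsim n\log^3n/|w|$. ∎

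### A.5 Special cases of comparison graphs

**Bounded diameter.** Unit weights on a breadth-first tree give $\tau_{\rm hit}\le2Dn$. Lemma 6 then gives $\tau_{\rm hit}\asymp n$ and $\tau_{\rm cov}\asymp n\log n$. This covers the complete, complete bipartite, star and barbell graphs.

**Complete graph and star.** Unit weights are optimal by Proposition 4. On the complete graph, $|w|=\binom n2$ and $M(w)^2\sim2\log n/n$. On the star, $|w|=n-1$ and $M(w)^2\sim2\log n$.

**Path.** With unit weights the field is a Gaussian random walk up to a common shift, so $M(w)\lesssim\sqrt n$. Lemma 6 with $P=2$ and $r=\lfloor n/2\rfloor$ gives the matching lower bounds.

**Torus.** Unit weights are optimal by Proposition 4. On bounded-degree graphs whose maximal hitting time is negligible relative to the cover time, the cover time is asymptotic to $|E|M(w)^2$ (Ding, 2014). The torus has maximal hitting time $O(n\log n)$ and cover time asymptotic to $n\log^2n/\pi$ (Dembo et al., 2004). Therefore $\tau_{\rm cov}\sim n\log^2n/\pi$. Lemma 6 and the bound $R(w)\lesssim\log n$ give $\tau_{\rm hit}\asymp n\log n$.
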